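\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\net}{\mathfrak{N}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\let\hat\widehat
\let\tilde\widetilde

\title{The Sharp Byzantine Threshold for Asymptotic Normality\\ in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

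\begin{abstract}
A sample in $\R^p$ is spread over $m$ machines, a fraction $\alpha$ of which are Byzantine. Tu, Liu, Mao and Chen (2021) proved that every linear functional of their variance reduced median-of-means estimator is asymptotically normal, with efficiency up to $3/\pi$ in each coordinate, if $\alpha\sqrt{mp}\to0$ and $p$ is well below $\sqrt m$. We determine exactly how many Byzantine machines such a theorem can allow. With $2+\kappa$ moments in each direction, and local samples no larger than theirs, normality holds with efficiency one whenever $\alpha\{\sqrt{m\log(ep)}+p\}\to0$. This condition is necessary for every protocol, even for Gaussian data and even if efficiency is given up. In polynomial time we obtain the same conclusion whenever $\alpha\{\sqrt m\,(p\log m)^{1/4}+p\}\to0$. Under the bipartite planted clique conjecture, the exponent $1/4$ cannot be lowered. As an application, four rounds of communication give a robust $M$-estimator with the classical sandwich variance.
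\end{abstract}
\noindent\textbf{keywords:} Byzantine robustness, asymptotic normality, statistical efficiency, growing dimension, statistical-computational gap

\section{Introduction}

Large datasets are often kept on many machines, which report short summaries to a master. Inference in such a system meets two difficulties. The summaries should be combined without wasting information, so that confidence intervals are as short as they would be with pooled data. At the same time, some summaries may be false. A bias of the order of the standard error leaves a convergence rate intact but invalidates a confidence interval, so inference is more fragile than estimation.

Let $X_1,\dots,X_N$ be i.i.d.\ copies of $X\in\R^p$, with mean $\mu$ and covariance $\Sigma$. They are divided among $m$ machines $\mathcal H_1,\dots,\mathcal H_m$, each holding $n=N/m$ observations. The master is $\mathcal H_1$. We write $\bar X_j$ for the local means and $\bar X$ for the mean of all $N$ uncorrupted observations.

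\begin{definition}[Byzantine Attack]
Let $b\geq1$ and $\alpha=b/m$. An attack selects a set $\B\subseteq\{2,\dots,m\}$ of at most $b$ machines and replaces their messages by arbitrary values. It may depend on the distribution, on all the data and on the functional of interest, but not on random choices that the master has yet to make.
\end{definition}

We seek a single vector $\hat\mu$ such that, under every attack,
\begin{equation}\label{eq:goal}
\frac{\sqrt N}{\sigma_v}\ip{v}{\hat\mu-\mu}\xrightarrow{d}\N(0,1)\qquad\text{for every deterministic unit vector }v .
\end{equation}
The estimator is not told $v$. It is \emph{fully efficient} if $\sigma_v^2=v^\tp\Sigma v$.

The main result of Tu, Liu, Mao and Chen (2021) is that their variance reduced median-of-means (VRMOM) estimator satisfies \eqref{eq:goal}. This is their Theorem~1 for $p=1$ and their Theorem~4 for growing $p$. With $2+\kappa$ moments, the conditions are
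\begin{equation}\label{eq:old}
\alpha\sqrt{mp}\to0,\qquad p=o\Big(\frac{\sqrt m}{\log^{3/2}n}\Big),\qquad mp=o(n^{\gamma_0}),\quad \gamma_0=\min\Big\{1,\frac{2\kappa}{2+\kappa}\Big\},
\end{equation}
and the efficiency in each coordinate approaches $3/\pi$. They trace the factor $\sqrt p$ in their error bounds to coordinate-wise aggregation, and ask whether a fast method can remove it without losing efficiency. We answer this question for the property \eqref{eq:goal}.

\subsection{Contributions and Related Works}

Our results are governed by the two quantities
\[
\Delta=\sqrt{m\log(ep)}+p,\qquad \Gamma=\sqrt m\,(p\log m)^{1/4}+p .
\]
Theorem~\ref{thm:main} proves \eqref{eq:goal} with full efficiency when $\alpha\Delta\to0$, and Theorem~\ref{thm:lower} shows that this condition is necessary. Theorem~\ref{thm:poly} gives full efficiency in polynomial time when $\alpha\Gamma\to0$. Theorem~\ref{thm:hard}, the only result that rests on a conjecture, shows that the exponent $1/4$ is optimal. For example, when $p=m^{0.4}$, the number of Byzantine machines allowed by \eqref{eq:old} is $m^{0.3}$. Up to logarithms, we allow $m^{0.4}$ in polynomial time and $m^{0.5}$ without a time limit. The dimension may be any $p=o(m)$.

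Minsker (2019) derived the normal limit of the median-of-means and showed that Huber's loss brings the efficiency arbitrarily close to one. Minsker and Ndaoud (2021) gave a robust univariate estimator that is fully efficient on uncorrupted data. We therefore do not claim efficiency for $p=1$ as a new phenomenon. Wang, Zhu and Zhu (2023) carried the variance reduction of VRMOM over to one-step estimators. Resende (2024) proved Gaussian approximations for large families of trimmed means under contamination. Rates for Byzantine learning were obtained by Yin et al.\ (2018) and Zhu et al.\ (2023), but a Euclidean error of order $\sqrt{p/N}$ does not imply \eqref{eq:goal}.

The closest results concern $\N(\mu,I_p)$ data. Chen, Ding, Majid and McKelvie (2026) recover the uncorrupted empirical mean of $m$ such vectors. Up to logarithms, their error is $\alpha+\sqrt{\alpha p/m}$ without a time limit and $\alpha+(\alpha^2p/m)^{1/4}$ in polynomial time, and they give low-degree evidence of a gap. Iverson, Kamath, Mouzakis and Smith (2026) show that an attack can move any accurate estimator by order $\alpha+\sqrt{\alpha p/m}$ in Euclidean norm. This does not exclude \eqref{eq:goal}, because the direction of the movement may be random. The two upper bounds give \eqref{eq:goal} when they are $o(m^{-1/2})$, which leads to the following comparison.

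\begin{center}\small
\begin{tabular}{l|l|l|l|l}
\hline
 & Data & Efficiency & Time & \eqref{eq:goal} holds if $b$ is $o(\cdot)$ of\\ \hline
Tu et al.\ (2021) & $2+\kappa$ moments & $3/\pi$ & polynomial & $\sqrt{m/p}$, for $p$ as in \eqref{eq:old}\\
Chen et al.\ (2026) & $\N(\mu,I_p)$ & $1$ & polynomial & $\sqrt{m/p}$, up to logarithms\\
Theorem~\ref{thm:poly} & $2+\kappa$ moments & $1$ & polynomial & $\min\{\sqrt m/(p\log m)^{1/4},\,m/p\}$\\ \hline
Chen et al.\ (2026) & $\N(\mu,I_p)$ & $1$ & unlimited & $\min\{\sqrt m,\,m/p\}$, up to logarithms\\
Theorem~\ref{thm:main} & $2+\kappa$ moments & $1$ & unlimited & $\min\{\sqrt{m/\log(ep)},\,m/p\}$, sharp\\ \hline
\end{tabular}
\end{center}

Several of our tools are borrowed. Our first estimator adds a screening step to the directional Huber estimator of Minsker (2018), and what is new is its expansion to order $o(N^{-1/2})$. The counting argument behind this expansion follows the PAC-Bayesian method of Catoni and Giulini (2017) and Oliveira and Rico (2024). Our second estimator is a randomized filter (see Diakonikolas and Kane, 2023) run on pairwise inner products, which Canonne et al.\ (2023) used in robust testing. One of our lower bounds uses a hidden direction as in Diakonikolas, Kane and Stewart (2017). Resampling vertices to damp the high-degree part of an algorithm is an idea of Nagda and Raghavendra (2025).

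\subsection{Paper Organization and Notations}

Section~\ref{sec:method} constructs the estimators and states the theorems. Section~\ref{sec:app} treats $M$-estimation, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Huber's score is $\psi_T(x)=\max\{-T,\min(x,T)\}$, and $x_+=\max(x,0)$. Limits are taken as $m\to\infty$. The numbers $n,p,b$, the distribution, the vector $v$ and the attack may all vary with $m$, so our limit statements are uniform in the last three. The positive constants $c,C$ may change from line to line and depend only on the constants in the assumptions.

\section{Proposed Methods}\label{sec:method}

We first describe two rules for aggregating the local means, and then give their guarantees together with the lower bounds. In both rules each worker sends one vector, once.

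\subsection{Screened Huber and Pair-Filtered Estimators}

On the scale of $\sqrt n(\bar X_j-\mu)$, the sum of the honest messages fluctuates by about $\sqrt m$ in each direction. The Byzantine contribution should therefore have length $o(\sqrt m)$. A coordinate-wise rule lets each Byzantine machine contribute a vector of length $\sqrt p$, and these vectors may be parallel. This explains the condition $b\sqrt p=o(\sqrt m)$ in \eqref{eq:old}.

\begin{center}
\fbox{\parbox{.88\textwidth}{\emph{How much further can the Byzantine contribution be reduced while the honest sum is left unchanged to first order?}}}
\end{center}

\paragraph{The key idea behind our estimators}
If every projection is clipped at level $T$, the Byzantine contribution is at most $bT$. The resulting estimates must also fit one vector, so the effect of clipping on honest data has to vanish in all directions at once. We show that it does once $T\gg\Delta/\sqrt m$. To avoid a search over directions, we use the fact that a few vectors can have a long sum only if their pairwise inner products are large. Honest inner products rarely exceed order $\sqrt{p\log m}$.

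Let $\tilde X_j$ be the message received from machine $j$, so that $\tilde X_j=\bar X_j$ for $j\notin\B$. Both estimators use a slowly diverging number $\omega$, and both begin by screening at a radius $r$:
\[
J_0=\{j:\sqrt n\,|\tilde X_j-\tilde X_1|\le r\}.
\]

\paragraph{Screened Huber estimator}
Set $r^2=\omega\Delta$ and $T=\omega^2\Delta/\sqrt m$. Let $\net=\{z/|z|:z\in\mathbb Z^p,\ 0<|z|\le3\sqrt p\}$. A volume bound gives $|\net|\le15^p$. Rounding $2\sqrt p\,u$ to the lattice shows that every unit vector $u$ lies within $1/2$ of $\net$. For $u\in\net$, let $\hat\mu(u)$ be any root $t$ of
\[
\sum_{j\in J_0}\psi_T\big(\sqrt n\{\ip{u}{\tilde X_j}-t\}\big)=0 .
\]
The estimator $\hat\mu_{\rm SH}$ is any minimizer over $x\in\R^p$ of $\max_{u\in\net}|\ip ux-\hat\mu(u)|$. This linear program has polynomial size when $p\le\log m$.

\paragraph{Computationally efficient pair-filtered estimator}
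For $p\ge\log m$, set $r^2=\omega p$, $\tau=\omega\sqrt{p\log m}$ and $\Lambda=\omega^2\Gamma$.
\begin{enumerate}
\item Let $\tilde\mu$ be the average of $\tilde X_j$ over $J_0$. For distinct $i,j\in J_0$ put $a_{ij}=(n\ip{\tilde X_i-\tilde\mu}{\tilde X_j-\tilde\mu}-\tau)_+$, and put $a_{ii}=0$. Start from $J=J_0$.
\item While some $i\in J$ has $\sum_{j\in J}a_{ij}>\Lambda$, draw $j\in J$ with probability proportional to $a_{ij}$, and delete both $i$ and $j$ from $J$.
\item Return the average $\hat\mu_{\rm PF}$ of $\tilde X_j$ over $J$.
\end{enumerate}
This takes $O(m^2p)$ operations at the master.

\subsection{Theories for the Proposed Estimators}

\begin{assumption}\label{ass:mom}
There are constants $\kappa,L>0$ such that $\E|\ip u{X-\mu}|^{2+\kappa}\le L$ for all unit vectors $u$.
\end{assumption}

\begin{theorem}[Asymptotic normality of the screened Huber estimator]\label{thm:main}
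Suppose Assumption~\ref{ass:mom} holds and $m=O(n^\gamma)$ for some $\gamma\in(0,1]$ with $\gamma<\kappa$. Assume $\alpha\Delta\to0$, and choose $\omega\to\infty$ with $\omega^2\alpha\Delta\to0$. Then, under every attack and for every deterministic unit vector $v$, the estimator $\hat\mu=\hat\mu_{\rm SH}$ satisfies
\[
\sqrt N\ip v{\hat\mu-\bar X}=\oP(1),\qquad |\hat\mu-\mu|=\OP(\sqrt{p/N}).
\]
In particular, \eqref{eq:goal} holds with $\sigma_v^2=v^\tp\Sigma v$ whenever this variance is bounded away from zero.
\end{theorem}

One may take $\omega=(\alpha\Delta)^{-1/3}$. Since $\gamma_0<\kappa$, the rate conditions \eqref{eq:old} imply ours. For $p=1$ the theorem keeps the condition $\alpha=o(m^{-1/2})$, raises the efficiency from $3/\pi$ to one, and drops the requirement $\log^3n=o(m)$. The next result shows that every part of $\Delta$, including the logarithm, is needed.

\begin{theorem}[Necessity of the threshold]\label{thm:lower}
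Let $X\sim\N(\mu,I_p)$ and let $n$ be arbitrary. Suppose that some protocol, with any amount of communication and computation, satisfies \eqref{eq:goal} uniformly over $\mu$, $v$ and attacks. The numbers $\sigma_v>0$ may depend on all three and on $m$, provided that they are bounded by a constant $\bar\sigma$. Then $\alpha\Delta\to0$.
\end{theorem}

Thus accepting a lower efficiency buys no additional tolerance, and when $p\ge cm$ a single Byzantine machine rules out \eqref{eq:goal}. We turn to polynomial time, where Theorem~\ref{thm:main} already settles the case $p\le\log m$.

\begin{theorem}[Asymptotic normality of the pair-filtered estimator]\label{thm:poly}
Suppose Assumption~\ref{ass:mom} holds, $p\ge\log m$, and $m\sqrt p=O(n^\gamma)$ for some $\gamma\in(0,\kappa)$. Assume $\alpha\Gamma\to0$, and choose $\omega\to\infty$ with $\omega^2\alpha\Gamma\to0$. Then the conclusions of Theorem~\ref{thm:main} hold for $\hat\mu_{\rm PF}$.
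\end{theorem}

These rate conditions also follow from \eqref{eq:old} when $p\ge\log m$. If $p^3\ge m^2\log m$, then $\Gamma\le2\Delta$ and the filter attains the threshold of Theorem~\ref{thm:lower}. For smaller $p$ a gap remains. We explain it by the following hypothesis from Brennan and Bresler (2020, Conjecture~2.3).

\begin{conjecture}[Bipartite planted clique]\label{conj}
Let $M$ and $p$ be polynomially related, $k_1=o(\sqrt M)$ and $k_2=o(\sqrt p)$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, an $M\times p$ matrix of fair bits from such a matrix in which a uniformly random $k_1\times k_2$ submatrix has been set to one.
\end{conjecture}

\begin{theorem}[Optimality of the exponent $1/4$]\label{thm:hard}
Assume Conjecture~\ref{conj}, and fix $a,\delta>0$. Let $X\sim\N(\mu,I_p)$, $m^a\le p\le m$, $n\le m^{O(1)}$ and $b\ge m^{1/2+\delta}p^{-1/4}$. Then no randomized polynomial-time protocol satisfies $\sqrt N\ip v{\hat\mu-\mu}=\OP(1)$ uniformly over $\mu$, unit vectors $v$ and attacks.
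\end{theorem}

Here real arithmetic and sampling from standard distributions have unit cost, as is customary.

\begin{remark}
VRMOM keeps some advantages. It runs in linear time and needs no bound on $\alpha$, whereas our choice of $\omega$ uses one. Its moment condition is also stated coordinate by coordinate. Assumption~\ref{ass:mom} is equivalent to that condition for fixed $p$, but is stronger when $p$ grows.
\end{remark}

\section{Application for Byzantine Distributed Statistical Optimization}\label{sec:app}

Let $\theta^*$ minimize $\E f(X,\theta)$ over $\R^p$. Put $g(\theta)=\E\nabla f(X,\theta)$ and $g_j(\theta)=n^{-1}\sum_{i\in\mathcal H_j}\nabla f(X_i,\theta)$. We insert our aggregators in the surrogate loss iteration of Jordan, Lee and Yang (2019), in the robust form proposed by Tu et al.\ (2021). In round $t$ the workers report $g_j(\hat\theta^{(t-1)})$. The master aggregates the reports into $\hat g^{(t)}$ and computes
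\[
\hat\theta^{(t)}\in\mathop{\rm argmin}_{\theta}\Big\{\frac1n\sum_{i\in\mathcal H_1}f(X_i,\theta)-\ip{g_1(\hat\theta^{(t-1)})-\hat g^{(t)}}{\theta}\Big\}.
\]
The relevant projection of $\hat g^{(t)}$ depends on the unknown Hessian, so it helps that the aggregator is not told $v$.

\begin{assumption}\label{ass:loss}
{\rm(i)} The function $f(x,\cdot)$ is convex and differentiable, and $|g(\theta)-\Omega(\theta-\theta^*)|\le C|\theta-\theta^*|^2$ for a symmetric matrix $\Omega$ with eigenvalues in $[c,C]$. {\rm(ii)} The vector $\nabla f(X,\theta^*)$ satisfies Assumption~\ref{ass:mom}, and its covariance $\Sigma$ has eigenvalues at least $c$. {\rm(iii)} With $\nu=\sqrt{p\log n/n}$, for every deterministic sequence $\delta\in(0,1]$,
\[
\max_{j\le m}\ \sup_{|\theta-\theta^*|\le\delta}|g_j(\theta)-g_j(\theta^*)-g(\theta)|=\OP(\nu\delta).
\]
\end{assumption}

For least squares with sub-Gaussian design and $m=O(n)$, part (iii) is the usual bound on sample covariance matrices.

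\begin{theorem}[Asymptotic normality after four rounds]\label{thm:csl}
Suppose Assumption~\ref{ass:loss} holds, $m=O(n)$, $p^2\log n=o(n)$ and $|\hat\theta^{(0)}-\theta^*|=\OP(\sqrt{p/n})$. Use the aggregator of Theorem~\ref{thm:main} or of Theorem~\ref{thm:poly}, under the rate conditions of that theorem. Then, for every deterministic unit vector $v$,
\[
\frac{\sqrt N\ip v{\hat\theta^{(4)}-\theta^*}}{(v^\tp\Omega^{-1}\Sigma\Omega^{-1}v)^{1/2}}\xrightarrow d\N(0,1).
\]
\end{theorem}

The corresponding Theorem~7 of Tu et al.\ (2021) requires $\alpha\sqrt{mp}\to0$ and $p^3\log^2n=o(n)$, and has the VRMOM covariance in place of $\Sigma$.

\section{Conclusions and Future Work}\label{sec:conc}

For asymptotic normality in all directions, the scale $\sqrt{mp}$ of coordinate-wise aggregation can be replaced by $\sqrt{m\log(ep)}+p$, and by nothing of smaller order. Full efficiency comes at no further cost. Under Conjecture~\ref{conj}, polynomial time costs a factor $p^{1/4}$ in the first term. Our bounds determine this last threshold only up to a factor $m^{o(1)}$. We also leave open whether its hardness follows from the ordinary planted clique conjecture, and how to tune the estimators in finite samples.

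\appendix
\section*{Appendix}

Appendix~\ref{app:upper} proves Theorems~\ref{thm:main} and~\ref{thm:poly}. Appendix~\ref{app:lower} proves the two lower bounds, and Appendix~\ref{app:csl} proves Theorem~\ref{thm:csl}. Throughout, $m$ is sufficiently large.

\section{Proof of Theories for the Proposed Estimators}\label{app:upper}

Put $Y_j=\sqrt n(\bar X_j-\mu)$ for all $j$, Byzantine or not. Let $\bar Y_H$ be their average over a set $H$, and $\bar Y$ their overall average. Let $q=2+\kappa$, $\varepsilon_n=n^{-\kappa/2}$ and $\eta=\min\{1/2,(\kappa-\gamma)/(2\gamma)\}$. Then $\varepsilon_n\le Cm^{-1/2-\eta}$. Under the conditions of Theorem~\ref{thm:poly} we have moreover $\varepsilon_n\le Cp^{-1/4}m^{-1/2-\eta}$. In both theorems $p=o(m)$, because $\alpha\ge1/m$.

\subsection{Technical Lemmas}

We use two published inequalities. First, let $Z_i$ be independent centered random vectors with sum $Z$, and let $\lambda=\sup_{|u|=1}\E\ip uZ^2$. Einmahl and Li (2008, Theorem~4 of the arXiv version) prove that for $s>0$,
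\[
\PP(|Z|\ge2\E|Z|+s)\le e^{-s^2/(3\lambda)}+C_q\,s^{-q}\sum_i\E|Z_i|^q .
\]
Assumption~\ref{ass:mom} gives $\E|X-\mu|^q\le Lp^{q/2}$ and $\E|Y_1|^2\le Cp$. Hence, for unit vectors $u$,
\begin{align}
\PP(|\ip u{Y_1}|>s)&\le G(s):=C(e^{-cs^2}+\varepsilon_ns^{-q}),&&s>0,\label{eq:tail1}\\
\PP(|Y_1|>s)&\le e^{-cs^2}+C\varepsilon_n(\sqrt p/s)^q,&&s\ge C\sqrt p.\label{eq:tail2}
\end{align}
Second, let $\xi_i$ be i.i.d.\ and centered with variance $\sigma^2>0$, and let $\kappa_1\in(0,1]$. The nonuniform Berry--Esseen bound of Bikelis (1966) is
\begin{equation}\label{eq:BE}
\Big|\PP\Big(n^{-1/2}\sum_{i\le n}\xi_i\le s\Big)-\Phi(s/\sigma)\Big|\le\frac{C\,\E|\xi_1|^{2+\kappa_1}}{n^{\kappa_1/2}(\sigma+|s|)^{2+\kappa_1}} .
\end{equation}
Fix $s_0=C_0\sqrt{\log m}$, with $C_0$ so large that $e^{-cs_0^2/4}\le m^{-3}$ for the constant $c$ in \eqref{eq:tail1}. Then
\begin{equation}\label{eq:excess}
\E(|\ip u{Y_1}|-s_0)_+\le\int_{s_0}^\infty G(s)\,ds\le C(m^{-3}+\varepsilon_n).
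\end{equation}

\begin{lemma}[Deleting machines]\label{lem:del}
Suppose $r^2/(p+\log m)\to\infty$, and let $S=\{j:|Y_j|>r/3\}$.

{\rm(a)} We have $\PP(1\in S)\to0$, $\E|S|=O(m^{1/2-\eta})$ and $m|\bar Y|+\sum_{j\in S}|Y_j|=\OP(\sqrt{mp})$.

{\rm(b)} If $H$ is any random set with $m-|H|=\oP(\sqrt{m/\log m})$, then $\sqrt m\ip v{\bar Y_H-\bar Y}=\oP(1)$ for every deterministic unit vector $v$.
\end{lemma}

\begin{proof}
By \eqref{eq:tail2}, $\PP(1\in S)=O(m^{-1/2-\eta})$. Integrating \eqref{eq:tail2} gives $\E\{|Y_1|\I(1\in S)\}=O(\sqrt p\,m^{-1/2-\eta})$. Together with $\E|\bar Y|^2\le Cp/m$, this proves (a). For (b), \eqref{eq:excess} gives
\[
\sum_{j\notin H}|\ip v{Y_j}|\le(m-|H|)s_0+\sum_{j\le m}(|\ip v{Y_j}|-s_0)_+=\oP(\sqrt m).
\]
It remains to note that $|H|/m\to1$ in probability and $\sqrt m\ip v{\bar Y}=\OP(1)$.
\end{proof}

\begin{lemma}[Uniform bound on large projections]\label{lem:count}
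Suppose $\sqrt m\le r^2\le m$, and let $Y_j'=Y_j\I(|Y_j|\le2r)$. With probability tending to one,
\[
\sum_{j\le m}(|\ip u{Y_j'}|-s)_+\le Cr^2/s\qquad\text{for all unit vectors $u$ and all }s\ge s_0 .
\]
\end{lemma}

\begin{proof}
Let $k(w,s)=|\{j:\ip w{Y_j'}>s\}|$. Fix $s\in[s_0,2r]$, and put $\lambda=\eta\log m$, $\beta=96r^2s^{-2}\log m$ and $Q_u=\N(u,\beta^{-1}I_p)$. The function
\[
h(w)=\lambda k(w,s)-me^\lambda\,\PP(\ip w{Y_1'}>s)
\]
has $\E e^{h(w)}\le1$ for each $w$. Hence $\int e^h\,dQ_0\le m$ with probability at least $1-1/m$. On this event, Jensen's inequality gives, for every unit vector $u$,
\[
\int h\,dQ_u\le\log\int e^h\,dQ_0+\mathrm{KL}(Q_u\|Q_0)\le\log m+\beta/2 .
\]
By symmetry of $Q_u$ about $u$, we have $\int k(w,s)\,dQ_u\ge k(u,s)/2$. Writing $w=u+(w-u)$ and using $|Y_1'|\le2r$, we also have
\[
me^\lambda\int\PP(\ip w{Y_1'}>s)\,dQ_u\le m^{1+\eta}\big\{G(s/2)+e^{-\beta s^2/(32r^2)}\big\}\le C(1+\sqrt m/s^2).
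\]
Since $\sqrt m\le r^2$ and $s\le2r$, these bounds give $k(u,s)\le Cr^2/s^2$. Take a union bound over the $O(\log m)$ levels $s=2^is_0\le2r$. The count is nonincreasing in $s$ and vanishes for $s\ge2r$, so the bound extends to all $s\ge s_0$. Integrating $k(u,\cdot)+k(-u,\cdot)$ from $s$ to infinity completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:poly}}

Let $\tilde Y_j=\sqrt n(\tilde X_j-\mu)$. For use in Appendix~\ref{app:csl}, we allow the honest messages to be slightly perturbed.

\begin{proposition}\label{prop}
Suppose $|\tilde Y_j-Y_j|\le\varrho$ for all $j\notin\B$, where $\varrho\in[0,1]$ may be random. Under the conditions of Theorem~\ref{thm:main} or~\ref{thm:poly}, the corresponding estimator satisfies
\[
|\sqrt n(\hat\mu-\mu)-Y^*|\le4\varrho+\oP(m^{-1/2}).
\]
Here $Y^*$ is a random vector with $|Y^*|=\OP(\sqrt{p/m})$ and $\sqrt m\ip v{Y^*-\bar Y}=\oP(1)$ for every deterministic unit vector $v$.
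\end{proposition}

Both theorems follow by taking $\varrho=0$ and applying Lyapunov's central limit theorem to $\ip v{\bar X}$.

Lemma~\ref{lem:del} applies to both choices of $r$, so we may work on the event $1\notin S$. By the triangle inequality, $J_0$ then contains every $j\notin\B\cup S$. Moreover $|\tilde Y_j|\le2r$ for $j\in J_0$, and $|Y_j|\le2r$ for $j\in J_0\setminus\B$.

\begin{proof}[Proof of Proposition~\ref{prop} for $\hat\mu_{\rm SH}$]
Let $H=(J_0\setminus\B)\cup(\B\setminus S)$ and $Y^*=\bar Y_H$. The set $H$ contains the complement of $S$, agrees with $J_0$ outside $\B$, and satisfies $|Y_j|\le2r$ for $j\in H$. Lemma~\ref{lem:del} gives both stated properties of $Y^*$. The tuning satisfies
\[
\sqrt m\le r^2\le m,\qquad r^2/T=\sqrt m/\omega,\qquad bT=o(\sqrt m),\qquad T\ge\omega^2\sqrt{\log(ep)} .
\]
Put $h_T(x)=x-\psi_T(x)$, so that $|h_T(x)|=(|x|-T)_+$, and let $\mathcal R(u,z)=\sum_{j\in H}h_T(\ip u{Y_j}-z)$. We claim that, for each fixed $R$,
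\begin{equation}\label{eq:claim}
\max_{u\in\net}\ \sup_{|z|\le R\sqrt{p/m}}|\mathcal R(u,z)|=\oP(\sqrt m).
\end{equation}
In this range $|z|\le1$. Put $T'=s_0+1$. By passing to subsequences, we may treat two cases separately.

If $T\ge T'$, Lemma~\ref{lem:count} with $s=T-1$ gives $|\mathcal R(u,z)|\le Cr^2/(T-1)=o(\sqrt m)$.

Suppose $T<T'$. Then $\log(\omega p)=o(T^2)$ and $T^2=O(\log m)$. Thus $\omega p=m^{o(1)}$, and $\omega p\,e^{-c'T^2}\to0$ for every $c'>0$. Let $\chi=h_T-h_{T'}$, which is odd and bounded by $T'$, and let $k_u=|\{j:|\ip u{Y_j}|>T-1\}|$. Since $|h_T(x-z)-h_T(x)|\le|z|\,\I(|x|>T-1)$,
\begin{equation}\label{eq:split}
|\mathcal R(u,z)|\le|z|k_u+\Big|\sum_{j\le m}\chi(\ip u{Y_j})\Big|+T'|S|+\sum_{j\in H}|h_{T'}(\ip u{Y_j})| .
\end{equation}
The last two terms are $\oP(\sqrt m)$ uniformly in $u$, by Lemmas~\ref{lem:del}(a) and~\ref{lem:count}. By \eqref{eq:tail1}, $\E\chi(\ip u{Y_1})^2\le\int_T^\infty2sG(s)\,ds\le C(e^{-cT^2}+\varepsilon_n)$. Bernstein's inequality shows that, with probability at least $1-3\cdot15^pe^{-\omega p}$, for all $u\in\net$,
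\begin{align*}
\sqrt{p/m}\;k_u&\le\sqrt{p/m}\,\{2mG(T-1)+C\omega p\}=o(\sqrt m),\\
\Big|\sum_{j\le m}\{\chi(\ip u{Y_j})-\E\chi(\ip u{Y_j})\}\Big|&\le C\sqrt{m\omega p(e^{-cT^2}+\varepsilon_n)}+CT'\omega p=o(\sqrt m).
\end{align*}
Finally, apply \eqref{eq:BE} with $\kappa_1=\min(\kappa,1)\ge\gamma$. (If $u^\tp\Sigma u=0$, there is nothing to prove.) By symmetry of the normal law,
\[
m|\E\chi(\ip u{Y_1})|=m\Big|\int_T^{T'}\{\PP(\ip u{Y_1}>s)-\PP(\ip u{Y_1}<-s)\}\,ds\Big|\le\frac{Cm}{n^{\kappa_1/2}T}=o(\sqrt m).
\]
This controls every term in \eqref{eq:split} and proves \eqref{eq:claim}.

Now let $\Psi_u(z)=\sum_{j\in J_0}\psi_T(\ip u{\tilde Y_j}-z)$ and
\[
\Psi_u^0(z)=\sum_{j\in H}\psi_T(\ip u{Y_j}-z)=|H|(\ip u{Y^*}-z)-\mathcal R(u,z).
\]
Since $\psi_T$ is monotone and bounded by $T$, we have $\Psi_u(z+\varrho)\le\Psi_u^0(z)+2bT$ and $\Psi_u(z-\varrho)\ge\Psi^0_u(z)-2bT$. Fix $\epsilon>0$ and take $z=\ip u{Y^*}\pm\epsilon/\sqrt m$. By \eqref{eq:claim}, $\Psi_u^0(z)=\mp\epsilon\sqrt m+\oP(\sqrt m)$ uniformly over $\net$. As $\Psi_u$ is nonincreasing and $\epsilon$ is arbitrary, its root $z_u=\sqrt n\{\hat\mu(u)-\ip u\mu\}$ satisfies
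\[
d:=\max_{u\in\net}|z_u-\ip u{Y^*}|\le\varrho+\oP(m^{-1/2}).
\]
By the definition of the estimator, $x=\sqrt n(\hat\mu_{\rm SH}-\mu)$ has $\max_{u\in\net}|z_u-\ip ux|\le d$. Therefore $|x-Y^*|\le2\max_{u\in\net}|\ip u{x-Y^*}|\le4d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop} for $\hat\mu_{\rm PF}$]
The tuning satisfies $b\Lambda=o(m)$, $\Lambda\ge\omega r^2$, $\Lambda^2\ge m\tau$ and $\tau/r=\sqrt{\omega\log m}$. Since $p\ge\log m$, we also have $\Lambda\ge\omega^2\sqrt{m\log m}$. Hence $b=o(\sqrt{m/\log m})$ and $br=o(\sqrt{mp})$. By Lemma~\ref{lem:del}(a),
\[
\sqrt n|\tilde\mu-\mu|\le\varrho+|J_0|^{-1}\Big\{m|\bar Y|+\sum_{j\in S}|Y_j|+3br\Big\}\le2
\]
with probability tending to one. On this event, centering and perturbation change an inner product by at most $12r+9\le\tau/2$. With $Y_j'=Y_j\I(|Y_j|\le 2r)$, it follows that for distinct $i,j\in J_0$,
\begin{equation}\label{eq:aij}
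\ip{\tilde Y_i}{\tilde Y_j}\le a_{ij}+3\tau/2,\qquad\text{and}\qquad a_{ij}\le(\ip{Y_i'}{Y_j'}-\tau/2)_+\quad\text{if }i,j\notin\B .
\end{equation}

Let $D_i=\sum_{j\ne i}(\ip{Y_i'}{Y_j'}-\tau/2)_+$, where the sum runs over all other machines. Given $Y_i$, the summands are independent and lie in $[0,4r^2]$. Since $\tau/(4r)\ge s_0$, inequality \eqref{eq:excess} yields
\[
\E(D_i\mid Y_i)\le Cmr(m^{-3}+\varepsilon_n)\le C\sqrt{\omega m}\,p^{1/4}m^{-\eta}\le C\Lambda m^{-\eta}.
\]
Chernoff's bound gives $\PP(D_i\ge\Lambda/2)\le(Cm^{-\eta})^{\Lambda/(8r^2)}\le(Cm^{-\eta})^{\omega/8}=o(1/m)$. So we may assume that $\max_iD_i<\Lambda/2$.

Consider one round of the filter. If $i$ is honest, then by \eqref{eq:aij} more than half of the weight $\sum_{j\in J}a_{ij}$ lies on Byzantine indices. Whether or not $i$ is honest, the round therefore deletes a Byzantine machine with conditional probability at least $1/2$. This can happen at most $b$ times, so the expected number of rounds, given the data and the messages, is at most $2b$.

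Let $J$ be the final set and $H=J\setminus\B$. Then $H$ omits only $\OP(b)$ indices outside $S$. Put $Y^*=|J|^{-1}\sum_{j\in H}Y_j$. Lemma~\ref{lem:del}(b) and $|H|/|J|=1+\oP(1)$ give $\sqrt m\ip v{Y^*-\bar Y}=\oP(1)$. Lemma~\ref{lem:del}(a) gives $|J|\,|Y^*|=\OP(\sqrt{mp}+br)=\OP(\sqrt{mp})$. Finally, by \eqref{eq:aij} and the stopping rule,
\[
\Big|\sum_{j\in J\cap\B}\tilde Y_j\Big|^2\le4br^2+b\Lambda+\tfrac32b^2\tau\le5b\Lambda+\frac{3(b\Lambda)^2}{2m}=o(m).
\]
Thus $|\sqrt n(\hat\mu_{\rm PF}-\mu)-Y^*|\le\varrho+\oP(m^{-1/2})$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Technical Lemmas}

We use attacks in which the Byzantine machines replace their data and then follow the protocol. Put $\theta=\sqrt n\mu$. From a vector $y_j$ we can form the $n$ observations $y_j/\sqrt n+G_i-\bar G$, with $G_1,\dots,G_n$ independent standard Gaussian vectors and $\bar G$ their mean. These are i.i.d.\ $\N(\mu,I_p)$ when $y_j\sim\N(\theta,I_p)$. Any protocol thus defines a randomized function $A=A(y_1,\dots,y_m)=\sqrt n\hat\mu$ of $m$ rows.

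Call a random tuple $(\theta,v,\B,y)$ with $|v|=1$ \emph{admissible} if $\PP(|\B|\le b,\,1\notin\B)\to1$ and if, given $\theta$, $v$, $\B$ and $(y_j)_{j\in\B}$, the other rows are i.i.d.\ $\N(\theta,I_p)$. A uniform guarantee for the protocol can be applied under this conditioning. We write $\xi=\sqrt m\ip v{A-\theta}$.

\begin{lemma}\label{lem:norm}
If $\xi=\OP(1)$ for all admissible tuples, then $|A-\theta|=\OP(\sqrt{p/m})$ for all admissible tuples.
\end{lemma}

\begin{proof}
Replace $v$ by an independent uniform unit vector $v'$, which keeps the tuple admissible. The Paley--Zygmund inequality gives $\PP\{|\ip{v'}x|\ge|x|/(2\sqrt p)\}\ge3/16$ for every $x$. Apply this conditionally with $x=A-\theta$.
\end{proof}

\begin{lemma}\label{lem:shift}
Under the hypothesis of Theorem~\ref{thm:lower}, no admissible tuple has $\xi=K+U+\oP(1)$, where $K>0$ is constant and, for some $\sigma$-field $\F$, $\E(U\mid\F)=\oP(1)$ and $\E(U^2\mid\F)=\OP(1)$.
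\end{lemma}

\begin{proof}
The law of $\xi$ is within Kolmogorov distance $o(1)$ of a mixture of centered normal laws with variances at most $\bar\sigma^2$. For fixed $t$, this gives $\E\psi_t(K+U)\to0$ and $\limsup\E\psi_t(K+U)^2\le\bar\sigma^2$. Given $\epsilon>0$, choose $R$ so that the event $\mathcal E=\{|\E(U\mid\F)|\le K/2,\ \E(U^2\mid\F)\le R\}$ eventually has probability at least $1-\epsilon$. Using $|x-\psi_t(x)|\le x^2/t$ and the Cauchy--Schwarz inequality,
\[
\frac K2(1-\epsilon)\le\E\{(K+U)\I_{\mathcal E}\}\le o(1)+\bar\sigma\sqrt\epsilon+\frac{2(K^2+R)}t .
\]
Letting $m\to\infty$, then $t\to\infty$, then $\epsilon\to0$ gives a contradiction.
\end{proof}

We also use the bound $\E\|\sum_{j\le m}(Z_jZ_j^\tp-I_p)\|\le C\sqrt{mp}$ for independent standard Gaussian vectors $Z_j$ and $p\le m$ (Vershynin, 2018, Theorem~4.7.1).

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that $\alpha\Delta\ge2c_0$ along a subsequence, for some $c_0\in(0,1]$. Along a further subsequence, one of the following three cases holds.

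\paragraph{Case 1: $b\ge c_1\sqrt m$ for some $c_1>0$.}
This is the classical two-point argument in the model of Huber (1964). Let $\epsilon=c_1/(2\sqrt m)$, $P_0=\N(0,I_p)$ and $P_1=\N(\epsilon e_1,I_p)$, where $e_1$ is the first coordinate vector. The total variation distance between $P_0$ and $P_1$ is at most $\epsilon$. So $(1-\epsilon)\max(P_0,P_1)$ has mass at most one, and there are laws $Q_0,Q_1$ with $(1-\epsilon)P_0+\epsilon Q_0=(1-\epsilon)P_1+\epsilon Q_1$. Independent rows from this mixture are admissible both for $\theta=0$ and for $\theta=\epsilon e_1$. The first reading gives $\liminf\PP(\ip{e_1}A\le\epsilon)\ge\Phi(c_1/(2\bar\sigma))>1/2$. The second gives the limit $1/2$, a contradiction.

\paragraph{Case 2: $b=o(\sqrt m)$ and $bp\ge c_0m$.}
By padding rows with independent standard normal coordinates, we may lower the dimension to $p=\lceil c_0m/b\rceil$. Then $p\to\infty$, $p\le m$ and $bp/m\to c_0$. Independently, draw $\theta\sim\N(0,I_p)$, standard Gaussian vectors $Z_1,\dots,Z_m$, and a uniform $b$-subset $\B$ of $\{1,\dots,m\}$. Put $y_j=\theta+Z_j$, $V=\sum_{j\in\B}Z_j$ and $v=V/|V|$. This tuple is admissible. Since $|V|^2/(bp)\to1$ in probability and $\xi=\OP(1)$,
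\[
\xi=U+\sqrt{\frac{bp}m}\cdot\frac mp\ip{\bar Z}{A-\theta}+\oP(1),\qquad U=\sqrt{\frac m{bp}}\,\ip{V-b\bar Z}{A-\theta}.
\]
Write $A-\theta=\bar Z+(A-\bar y)$. By Lemma~\ref{lem:norm}, $|A-\bar y|=\OP(\sqrt{p/m})$. Given $(y,A)$, the vector $\bar Z$ has law $\N(\bar y/(m+1),I_p/(m+1))$, and $|\bar y|=\OP(\sqrt m)$. Hence $\ip{\bar Z}{A-\bar y}=\OP(\sqrt p/m)$. As $m|\bar Z|^2/p\to1$ in probability, we get $\xi=\sqrt{c_0}+U+\oP(1)$.

The set $\B$ is independent of $\F=\sigma(\theta,Z,A)$. Therefore $\E(U\mid\F)=0$, and the variance formula for sampling without replacement gives
\[
\E(U^2\mid\F)\le p^{-1}\Big\|\sum_jZ_jZ_j^\tp\Big\|\,|A-\theta|^2=\OP(1).
\]
This contradicts Lemma~\ref{lem:shift}.

\paragraph{Case 3: $b=o(\sqrt m)$ and $bp<c_0m$.}
Here $p\le m$ and $b\sqrt{\log(ep)}\ge c_0\sqrt m$, so $p\to\infty$. Put $t^2=\frac12\log p$, $K=c_0/4$ and $\epsilon=K/(t\sqrt m)$. Then $m\epsilon\le b/2$, $m\epsilon\to\infty$ and $m\epsilon^2\le1$. Draw $v$ uniformly from the sphere, place each index in $\B$ independently with probability $\epsilon$, and set
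\[
\theta=-\epsilon tv,\qquad y_j=Z_j+\zeta_jv,\qquad\zeta_j=t\{\I(j\in\B)-\epsilon\},
\]
with independent standard Gaussian $Z_j$. The tuple is admissible, and $\xi=K+U$ with $U=\sqrt m\ip vA$. By Lemma~\ref{lem:norm}, $\sqrt m|A|=\OP(\sqrt p)$. To contradict Lemma~\ref{lem:shift} with $\F=\sigma(y,A)$, it suffices to prove
\begin{equation}\label{eq:post}
\E|\E(v\mid y)|=o(p^{-1/2}),\qquad\E\|\E(vv^\tp\mid y)\|=O(p^{-1}).
\end{equation}

Let $\E_0$ denote expectation under standard Gaussian rows, and $\E_v$ expectation over uniform $v$. Let $L_v$ be the density of $y$ given $v$ with respect to standard Gaussian rows. By Bayes' formula, the two quantities in \eqref{eq:post} equal $\E_0|\E_v(vL_v)|$ and $\E_0\|\E_v(vv^\tp L_v)\|$. In Hermite polynomials,
\[
L_v=\prod_{j\le m}\sum_{k\ge0}\frac{\E\zeta_1^k}{k!}\,\mathrm{He}_k(\ip v{y_j}),
\]
where $\E\zeta_1=0$ and $|\E\zeta_1^k|\le\epsilon t^k$ for $k\geq2$. Thus
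\[
L_v=1+\tfrac12\E\zeta_1^2\;v^\tp Wv+R_v,\qquad W=\sum_j(y_jy_j^\tp-I_p),
\]
where $R_v$ collects the Hermite degrees at least three.

Let $v'$ be an independent copy of $v$ and $x=\ip v{v'}$. Orthogonality of Hermite polynomials gives $\E_0R_vR_{v'}=\sum_{d\ge3}k_dx^d$, where the coefficients $k_d\ge0$ are defined by
\[
\sum_{d\ge0}k_dz^d=\Big\{1+\sum_{k\ge2}\frac{(\E\zeta_1^k)^2}{k!}z^k\Big\}^m .
\]
For $z\ge0$ this series is at most $\exp(e^{t^2z})$. Consequently $\sum_{d\ge3}k_d|x|^d$ is at most $e^et^6|x|^3$ when $|x|\le t^{-2}$, and is always at most $e^{\sqrt p}$. The spherical cap bound $\PP(|x|>z)\le2e^{-pz^2/2}$ now gives, for $i=1,2$,
\[
\E\sum_{d\ge3}k_d|x|^{d+i}\le Ct^6p^{-(3+i)/2}+2e^{\sqrt p-p/(2t^4)}=O(t^6p^{-(3+i)/2}).
\]
Hence $\E_0|\E_v(vR_v)|^2=O(t^6p^{-2})$ and $\E_0\|\E_v(vv^\tp R_v)\|_F^2=O(t^6p^{-5/2})$.

The first two terms of $L_v$ are even in $v$, so the first part of \eqref{eq:post} follows. For the second part, $\E_v(vv^\tp)=I_p/p$ and
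\[
\E_v(vv^\tp\,v^\tp Wv)=\frac{(\tr W)I_p+2W}{p(p+2)} .
\]
Both $\E_0|\tr W|$ and $\E_0\|W\|$ are $O(\sqrt{mp})$. The quadratic term therefore contributes $O(\epsilon t^2\sqrt{mp}/p^2)=O(tp^{-3/2})$. This proves \eqref{eq:post} and the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Suppose such a protocol exists. Then $A$ is computable in polynomial time, and $\xi=\OP(1)$ for all admissible tuples. We may decrease $\delta$ so that $\delta\le a/8$. We construct a test that refutes Conjecture~\ref{conj} for
\[
M=2m,\qquad k_1=\lceil m^{1/2-\delta/8}\rceil,\qquad k_2=\lceil\sqrt p\,m^{-\delta/8}\rceil .
\]

\paragraph{Step 1: from bits to Gaussian rows.}
We use the device of Ma and Wu (2015). Let $\ell=1/\log m$, and let $\varphi$ be the standard normal density. Let $f_1$ be the density proportional to $\min\{\varphi(z-\ell),\frac32\varphi(z)\}$. It is within total variation $O(e^{-c\log^2m})$ of $\N(\ell,1)$, and $f_0=2\varphi-f_1$ is also a density. Replace each bit $i\in\{0,1\}$ by an independent draw from $f_i$. A fair bit then becomes exactly $\N(0,1)$.

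Next, keep each row with probability $\ell$, and otherwise replace it by a fresh standard Gaussian row. The surviving planted rows occupy uniform positions, and their number is $\mathrm{Bin}(k_1,\ell)$. Put $\epsilon=k_1\ell/(2m)$. The total variation distance from a binomial law to the Poisson law of the same mean is at most the success probability (Barbour and Hall, 1984). So $\mathrm{Bin}(k_1,\ell)$ is within $2\ell$ of $\mathrm{Bin}(2m,\epsilon)$.

We obtain rows $x_1,\dots,x_{2m}$ that are i.i.d.\ $\N(0,I_p)$ under the null. Under the alternative, up to $o(1)$ in total variation, they are i.i.d.\ from $(1-\epsilon)\N(0,I_p)+\epsilon\N(w,I_p)$ given a hidden vector $w$, where
\[
\epsilon=m^{-1/2-\delta/8+o(1)},\qquad|w|^2=\ell^2k_2=\sqrt p\,m^{-\delta/8+o(1)} .
\]

\paragraph{Step 2: the test.}
Given $m$ rows $y$, draw a Haar orthogonal matrix $O$, a uniform permutation $\varsigma$ and $\theta\sim\N(0,m^2I_p)$. Compute
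\[
D=O^\tp\Big\{\theta-A\big((O(y_{\varsigma(j)}-\bar y)+\theta)_{j\le m}\big)\Big\},\qquad u=D/|D|,
\]
with $u=0$ if $D=0$. The matrix $F(y)=\E(uu^\tp\mid y)$ is positive semidefinite with trace at most one. It is unchanged by permutations and common translations of the rows. Also $F(Qy_1,\dots,Qy_m)=QF(y)Q^\tp$ for every orthogonal matrix $Q$.

Put $\pi_0=m^\delta p^{-1/4}<1$ and $\rho=m^{-\delta/2}$, so that $\pi_0^2\rho^4=p^{-1/2}$. Form $y$ from $x_1,\dots,x_m$ as follows. Independently for each $j$, draw a standard Gaussian vector $G_j$. Set $y_j=\rho x_j+\sqrt{1-\rho^2}\,G_j$ with probability $\pi_0$, and $y_j=G_j$ otherwise. Then compute $u$. Repeat this $p$ times with the same $x$ and fresh randomness, and let $\hat F$ be the average of the $p$ matrices $uu^\tp$. With $h=p^{-1/2}\log m$, reject the null if
\[
\|\hat F\|_F>h\qquad\text{or}\qquad\max_{m<j\le2m}\big(x_j^\tp\hat Fx_j-\tr\hat F\big)>h\log^2m .
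\]

\paragraph{Step 3: the null.}
Expand $F$ in the orthonormal Hermite basis. Let $W_{k,d}$ be the sum of the squared Frobenius norms of the coefficients that involve exactly $k$ rows and have total degree $d$. These weights sum to at most one. They vanish for odd $d$, because $F(-y)=F(y)$. Averaging over $y$ given $x$ multiplies such a coefficient by $\pi_0^k\rho^d$. The $p$ repetitions are independent given $x$, so
\begin{equation}\label{eq:null}
\E\|\hat F\|_F^2\le\frac1p+\sum_{k,d}\pi_0^{2k}\rho^{2d}W_{k,d}.
\end{equation}
Since $\E F$ is a multiple of $I_p$, we have $W_{0,0}\le1/p$. The terms with $k\ge2$ and $d\ge4$ sum to at most $\pi_0^4\rho^8=1/p$. It remains to treat $k=d=2$ and $k=1$.

For rows $i,j$ and coordinates $l,l'$, let $c_{ij}^{ll'}=\E[F(y)\{y_{il}y_{jl'}-\I(i=j,l=l')\}]$. The mean $\bar y$ is independent of the centered rows, which determine $F$. This gives $\sum_ic_{ij}^{ll'}=0$. Permutation invariance then gives $c_{ij}^{ll'}=-c_{jj}^{ll'}/(m-1)$ for $i\ne j$. Thus
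\[
W_{2,2}=\frac12\sum_{i\ne j}\sum_{l,l'}\|c_{ij}^{ll'}\|_F^2=\frac1{2(m-1)}\sum_j\sum_{l,l'}\|c_{jj}^{ll'}\|_F^2=\frac{W_{1,2}}{m-1}.
\]
The contribution of this term to \eqref{eq:null} is at most $m^{2\delta}/\{p(m-1)\}\le1/p$.

For $k=1$, let $\phi(z)=\E(F\mid y_1=z)-\E F$. Let $P_s$ be the Ornstein--Uhlenbeck operator that multiplies degree $d$ by $s^d$, and put $B_j=(P_{1/4}\phi)(y_j)$. Then
\[
V:=\sum_d4^{-d}W_{1,d}=m\,\E\|P_{1/2}\phi\|_F^2=\E\tr\Big(F\sum_jB_j\Big)\le\E\Big\|\sum_jB_j\Big\|.
\]
The $B_j$ are i.i.d.\ centered symmetric matrices, and their law is invariant under orthogonal conjugation. So $\E B_1^2$ is a multiple of $I_p$, and its trace is at most $V/m$. Nelson's (1973) inequality states that $\|P_sf\|_{L^4}\le\|f\|_{L^2}$ for $s\le1/\sqrt3$. Since $\|P_{1/4}\phi\|_F\le P_{1/2}(\|P_{1/2}\phi\|_F)$ pointwise, it gives $\E\|B_1\|_F^4\le(V/m)^2$. Using $\tr(B_1B_2B_1B_2)\le\tr(B_1^2B_2^2)$, we find
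\[
V^4\le\E\tr\Big(\sum_jB_j\Big)^4\le m\,\E\|B_1\|_F^4+3m^2\tr\{(\E B_1^2)^2\}\le\frac{V^2}m+\frac{3V^2}p .
\]
Hence $V\le2p^{-1/2}$. As $\rho\le1/2$ and only degrees $d\ge2$ occur, the terms with $k=1$ sum to at most $16\pi_0^2\rho^4V\le32/p$.

Altogether $\E\|\hat F\|_F^2\le36/p$, so $\|\hat F\|_F\le h$ with probability tending to one. The last $m$ rows are independent of $\hat F$. For $j>m$, Lemma~1 of Laurent and Massart (2000) gives
\[
\PP\big(x_j^\tp\hat Fx_j-\tr\hat F>2\|\hat F\|_F\sqrt s+2\|\hat F\|s\ \big|\ \hat F\big)\le e^{-s}.
\]
Taking $s=\frac14\log^2m$ and a union bound shows that the probability of rejection tends to zero.

\paragraph{Step 4: the alternative.}
Condition on $w$ and put $v=w/|w|$. In one repetition, the rows $y_j$ are independent and standard Gaussian, except that each is shifted by $\rho w$ with probability $\epsilon\pi_0$. The expected number $m\epsilon\pi_0$ of shifted rows diverges and is $o(b)$. Let
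\[
K=\sqrt m\,\epsilon\pi_0\rho|w|=m^{5\delta/16+o(1)}\le\sqrt p .
\]
Then $\sqrt m\ip v{\bar y}=K\{1+\oP(1)\}$ and $|\bar y|=\OP(\sqrt{p/m})$. In particular, replacing $\theta$ by $\theta+O\bar y$ changes the law of $D$ by $o(1)$ in total variation. After this replacement,
\[
D=\bar y-O^\tp\Big\{A\big((Oy_{\varsigma(j)}+\theta)_{j\le m}\big)-\theta\Big\}.
\]
The input to $A$ is now admissible, with mean $\theta$, direction $Ov$ and the shifted rows as $\B$. The assumed guarantee and Lemma~\ref{lem:norm} give $\sqrt m\ip vD=K\{1+\oP(1)\}$ and $|D|=\OP(\sqrt{p/m})$. So, with probability tending to one,
\[
\ip uw^2\ge\frac{|w|^2K^2}{p\log m}=p^{-1/2}m^{\delta/2+o(1)} .
\]
By Markov's inequality, with probability tending to one this holds in at least half of the repetitions. Then $w^\tp\hat Fw\ge p^{-1/2}m^{\delta/3}$.

If $\|\hat F\|_F>h$, the test rejects, so suppose otherwise. Since $m\epsilon\to\infty$, with probability tending to one some row among the last $m$ is shifted. The first such row equals $w+Z$, with $Z$ standard Gaussian and independent of $\hat F$. Its statistic is
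\[
w^\tp\hat Fw+2w^\tp\hat FZ+(Z^\tp\hat FZ-\tr\hat F).
\]
Given $\hat F$, the last two terms are centered, with variances at most $4h\,w^\tp\hat Fw$ and $2h^2$. The statistic is therefore $\{1+\oP(1)\}w^\tp\hat Fw$, which exceeds $h\log^2m$ with probability tending to one. Both errors of the test tend to zero, contradicting Conjecture~\ref{conj}.\qed

\section{Proof of Theorem~\ref{thm:csl}}\label{app:csl}

Let $\delta_0=\sqrt{p/n}$ and $\delta_t=\sqrt{p/N}+\nu\delta_{t-1}$, and note that $\nu\sqrt p\to0$. Suppose inductively that $|\hat\theta^{(t-1)}-\theta^*|=\OP(\delta_{t-1})$. Both aggregation rules commute with translations, so we may subtract $g(\hat\theta^{(t-1)})$ from all reports. By Assumption~\ref{ass:loss}(iii), Proposition~\ref{prop} then applies with $Y_j=\sqrt n\,g_j(\theta^*)$ and $\varrho=\OP(\sqrt n\,\nu\delta_{t-1})=\oP(1)$. For fixed $R$, uniformly over $|\theta-\theta^*|\le R\delta_t$, the gradient of the surrogate loss is therefore
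\begin{equation}\label{eq:grad}
g_1(\theta)-g_1(\hat\theta^{(t-1)})+\hat g^{(t)}=\Omega(\theta-\theta^*)+\Big\{\frac{Y^*}{\sqrt n}+\OP(\nu\delta_{t-1})+\oP(N^{-1/2})\Big\}+\OP(\nu\delta_t+\delta_t^2).
\end{equation}
The expression in braces does not depend on $\theta$ or $R$ and is $\OP(\delta_t)$. The last term is $\oP(\delta_t)$. For large $R$, with probability arbitrarily close to one, the gradient thus has positive inner product with $\theta-\theta^*$ on the sphere of radius $R\delta_t$. By convexity, minimizers exist and lie inside this sphere. This completes the induction.

Since $\nu\le(\log n/n)^{1/4}$ and $m=O(n)$, we have $\nu^3\sqrt m\to0$. So $\delta_3$ and $\delta_4$ are $O(\sqrt{p/N})$. Now set \eqref{eq:grad} to zero at $\hat\theta^{(4)}$. Using $\nu\sqrt p\to0$ and $p^2=o(N)$, we obtain $|\Omega(\hat\theta^{(4)}-\theta^*)+Y^*/\sqrt n|=\oP(N^{-1/2})$. Proposition~\ref{prop}, applied in the deterministic direction of $\Omega^{-1}v$, gives
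\[
\sqrt N\ip v{\hat\theta^{(4)}-\theta^*}=-\frac1{\sqrt N}\sum_{i\le N}\ip{\Omega^{-1}v}{\nabla f(X_i,\theta^*)}+\oP(1).
\]
Lyapunov's theorem completes the proof.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barbour, A.~D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math.\ Proc.\ Cambridge Philos.\ Soc.} 95.
\item Bikelis, A. (1966). Estimates of the remainder term in the central limit theorem. \emph{Litovsk.\ Mat.\ Sb.} 6.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}. arXiv:2005.08099.
\item Canonne, C., Hopkins, S., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{FOCS}.
\item Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv preprint.
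\item Chen, S., Ding, J., Majid, M. and McKelvie, W. (2026). Computation-utility-privacy tradeoffs in Bayesian estimation. \emph{STOC}. arXiv:2603.18254.
\item Diakonikolas, I. and Kane, D. (2023). \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press.
\item Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\item Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. \emph{Trans.\ Amer.\ Math.\ Soc.} 360. arXiv:math/0608687.
\item Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Ann.\ Math.\ Statist.} 35.
\item Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
\item Jordan, M.~I., Lee, J.~D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J.\ Amer.\ Statist.\ Assoc.} 114.
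\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann.\ Statist.} 28.
\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann.\ Statist.} 43.
\item Minsker, S. (2018). Uniform bounds for robust mean estimators. arXiv:1812.03523.
\item Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. \emph{Electron.\ J.\ Stat.} 13.
\item Minsker, S. and Ndaoud, M. (2021). Robust and efficient mean estimation: an approach based on the properties of self-normalized sums. \emph{Electron.\ J.\ Stat.} 15. arXiv:2006.01986.
\item Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for Planted Clique. arXiv:2505.01990.
\item Nelson, E. (1973). The free Markoff field. \emph{J.\ Funct.\ Anal.} 12.
\item Oliveira, R.~I. and Rico, Z.~F. (2024). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. \emph{Ann.\ Statist.} 52.
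\item Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.
\item Tu, J., Liu, W., Mao, X. and Chen, X. (2021). Variance reduced median-of-means estimator for Byzantine-robust distributed inference. arXiv:2103.02860.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, C., Zhu, X. and Zhu, L. (2023). Byzantine-robust distributed one-step estimation. arXiv:2307.07767.
\item Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: towards optimal statistical rates. \emph{ICML}. arXiv:1803.01498.
\item Zhu, B., Wang, L., Pang, Q., Wang, S., Jiao, J., Song, D. and Jordan, M.~I. (2023). Byzantine-robust federated learning with optimal statistical rates. \emph{AISTATS}. arXiv:2205.11765.
\end{list}}

\end{document}
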